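# A Necessary and Sufficient Condition for Asymptotic Normality of Trigonometric and Chebyshev Series Estimators with up to cn Terms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study least squares series estimators of linear functionals of a regression function when the number of terms κ may be as large as a small constant times the sample size n. The regressors are iid and of any fixed dimension. The errors are conditionally independent and may be heteroskedastic. Two cases are treated in full: trigonometric series with a regressor density bounded above and away from zero on the period cube, and polynomial series with a density comparable to the Chebyshev density. In both, one non-random condition on the estimand is necessary and sufficient for the estimator, centered at its conditional mean, to be asymptotically normal for all admissible error distributions. Centering at the estimand is valid under the usual approximation condition.

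We also consider bounded regressors whose density is controlled only on an open set, and weighted averages over compact parts of that set. Polynomial, trigonometric, and Fourier flexible form estimators of such averages are asymptotically normal whenever κ → ∞ and κ/n → 0. For the first two families, the normal approximation attains any given accuracy at all but a bounded number of the degrees for which κ is below a small multiple of n.

## 1. INTRODUCTION

A series estimator fits a regression function by least squares (LS) on $\kappa$ basis functions, where $\kappa$ grows with the sample size $n$. Andrews (1991) proved a general asymptotic normality theorem for linear functionals of such estimators. Its key hypothesis is that the largest diagonal element of the LS projection matrix tends to zero. For random regressors he verified this when $\kappa$ grows like a small power of $n$.

Newey (1997) allowed $\kappa^2/n\to0$ for bounded orthonormal bases and $\kappa^3/n\to0$ for polynomials. Huang (2003) came within a logarithm of $n$ for splines. Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) require $\kappa\log\kappa/n\to0$ for trigonometric series. For polynomials with a regressor density bounded above and away from zero, they require $\kappa^2\log\kappa/n\to0$. To our knowledge these are the weakest published growth conditions for the two families.

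The last results rest on approximating the sample second moment matrix by its expectation. On the sample sizes that this takes, see Cohen, Davenport, and Leviatan (2013) and Xu and Zhang (2024). There is also a more basic obstacle. The diagonal elements of the projection matrix average $\kappa/n$, and Huber (1973) showed that they must tend to zero if *every* linear combination of the LS coefficients is to be asymptotically normal for non-normal errors. When $\kappa$ is proportional to $n$, normality must therefore fail for some estimands. The aim of this paper is to determine which ones.

Some normality results with proportionally many regressors exist for other problems. Cattaneo, Jansson, and Newey (2018) treat coefficients such as the linear part of a partially linear model, using variation in the regressor of interest that the other regressors do not explain. Lei, Bickel, and El Karoui (2018) treat coordinates of M-estimators and verify their conditions for designs built from independent entries. Here all $\kappa$ regressors are functions of one vector of fixed dimension, and the estimand is a functional of the nonparametric regression function.

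Our main theorem covers iid regressors and up to a small constant times $n$ terms. It applies to trigonometric series when the regressor density is bounded above and away from zero, and to polynomial series when it is comparable to the Chebyshev density. Asymptotic normality about the conditional mean holds for all admissible errors if and only if a number $\ell_n$ tends to zero. This number depends only on $n$, the series functions, and the estimand. With square trigonometric sums of growing degree, weighted averages and partial means satisfy the condition throughout the range. Values and derivatives at a point satisfy it exactly when $\kappa/n\to0$.

A second theorem treats interior weighted averages under much more general regressor distributions. It includes Gallant's (1981) Fourier flexible form (FFF) when $\kappa/n\to0$.

The proofs adapt several known ideas.

- Random samples leave holes that rule out ordinary sampling inequalities (Bass and Gröchenig (2010)). We prove one with a random weight, combining the inequalities of Bernstein and Remez in the spirit of Kovrijkine (2001).
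- We localize the LS weights with a logarithmic cutoff, whose commutator with the Fourier projection is small; compare Coifman, Rochberg, and Weiss (1976).
- The use of a random smallest good scale comes from stochastic homogenization (Gloria, Neukamm, and Otto (2020)).
- The matrix Khinchin inequality was brought to series estimation by Belloni et al. (2015).
- The second theorem is related to Rakhmanov's (2007) interior bounds for polynomials on equispaced nodes, and to the Nevai condition (Breuer, Last, and Simon (2010)).

Section 2 gives the main theorem. Section 3 treats general regressor distributions, and Section 4 treats covariance matrix estimation. Proofs are collected in the Appendix.

## 2. ASYMPTOTIC NORMALITY WITH PROPORTIONALLY MANY TERMS

We first set up the problem, then state the assumptions and the theorem, and finally check the conditions for common estimands.

### 2.1. The Model, Estimands, and Estimators

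The observations satisfy

$$Y_i=g(X_i)+U_i,\qquad i=1,\dots,n,\tag{2.1}$$

with $X_i\in\mathcal X\subset\mathbb R^d$. Write $\mathbf X=(X_1,\dots,X_n)$, and let $E_X$ denote expectation given $\mathbf X$. Let $\Lambda_n$ be the set of integer points of a bounded, nonempty, convex subset of $\mathbb R^d$ that is symmetric about the origin. Its degree is $m_n=\max_{j\in\Lambda_n}\max_{r\le d}|j_r|$.

EXAMPLE I. Here $\mathcal X=[0,2\pi)^d$ and $\mu$ is the uniform distribution. The series space $\mathcal V$ is spanned by $\cos(j'x)$ and $\sin(j'x)$ for $j\in\Lambda_n$.

EXAMPLE II. Here $\mathcal X=[-1,1]^d$ and $\mu$ is the Chebyshev distribution, with density $\prod_r\pi^{-1}(1-x_r^2)^{-1/2}$. The convex set is symmetric in each coordinate. The space $\mathcal V$ is spanned by the monomials $x^j$ for those $j\in\Lambda_n$ that have nonnegative entries.

Let $\kappa=\dim\mathcal V$. Let $Z(x)\in\mathbb R^\kappa$ be a basis of $\mathcal V$ that is orthonormal under $\mu$, and let $\mathbf Z$ be the matrix with rows $Z(X_i)'$. The series estimator is $\hat g=Z'(\mathbf Z'\mathbf Z)^+\mathbf Z'Y$.

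The estimand is $\Gamma_n(g)\in\mathbb R^v$, with $v$ fixed. Let $\gamma_n$ be the $\kappa\times v$ matrix whose rows are the values of $\Gamma_n$ at the elements of $Z$. For linear $\Gamma_n$,

$$\Gamma_n(\hat g)=\sum_{i=1}^na_iY_i,\qquad a_i=\gamma_n'(\mathbf Z'\mathbf Z)^+Z(X_i).\tag{2.2}$$

### 2.2. Assumptions and Main Result

Let $\sigma_i^2=E_XU_i^2$ and $V_n=\sum_i\sigma_i^2a_ia_i'$. Put $A_n=V_n^{-1/2}$, with $A_n=0$ if $V_n$ is singular. The *leverage of the estimand* is

$$\ell_n=\frac1n\sup_{x\in\mathcal X}Z(x)'\gamma_n(\gamma_n'\gamma_n)^{-1}\gamma_n'Z(x).\tag{2.3}$$

ASSUMPTION A: *The $X_i$ are iid. Given $\mathbf X$, the $U_i$ are independent, with (i) $E_XU_i=0$, (ii) $\sigma_i^2\ge\underline\sigma^2>0$, and (iii) $E_XU_i^21(|U_i|>t)\le\tau(t)$ for $t\ge0$, where $\tau$ is a fixed finite function and $\tau(t)\to0$ as $t\to\infty$.*

ASSUMPTION B: *$\Gamma_n$ is a non-random linear map on a space containing $g$ and $\mathcal V$, and $\gamma_n$ has rank $v$ for $n$ large.*

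ASSUMPTION C: *The series is that of Example I or II, and $X_i$ has a density $f$ with respect to $\mu$ such that $0<\underline f\le f\le\bar f<\infty$.*

ASSUMPTION D: *For some non-random $g_n\in\mathcal V$, we have $nE(g-g_n)^2(X_1)\to0$ and $\sqrt n\,(\gamma_n'\gamma_n)^{-1/2}\Gamma_n(g-g_n)\to0$.*

THEOREM 1: *Let Assumptions A–C hold. There is a constant $c_0>0$, depending only on $d$, $\underline f$, and $\bar f$, such that the following hold whenever $m_n^d\le c_0n$ for $n$ large.*

*(a) $\mathbf Z$ has rank $\kappa$ with probability tending to one. The matrix $n(\gamma_n'\gamma_n)^{-1/2}V_n(\gamma_n'\gamma_n)^{-1/2}$ and its inverse are $O_p(1)$.*

*(b) If $\ell_n\to0$, then*

$$A_n\big(\Gamma_n(\hat g)-E_X\Gamma_n(\hat g)\big)\xrightarrow{d}N(0,I_v).\tag{2.4}$$

*Conversely, if (2.4) holds when the errors are iid symmetric signs independent of $\mathbf X$, then $\ell_n\to0$.*

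*(c) If $\ell_n\to0$ and Assumption D holds, then $A_n(\Gamma_n(\hat g)-\Gamma_n(g))\xrightarrow{d}N(0,I_v)$. In this case $\Gamma_n(\hat g)-\Gamma_n(g)\xrightarrow{p}0$ if and only if $\gamma_n'\gamma_n/n\to0$.*

COMMENTS: 1. For square, spherical, and diamond partial sums, $\kappa$ is of order $m_n^d$. The theorem then permits $\kappa/n$ to have a small positive limit, in which case the leverage hypothesis of Andrews (1991) fails. This order of growth cannot be exceeded, since full rank requires $\kappa\le n$.

2. We always have $\ell_n\le\sup_x\|Z(x)\|^2/n\le2^d\kappa/n$. Evaluation of $g$ at a maximizer of $\|Z(x)\|$ has $\ell_n\ge\kappa/n$. So, within the range of the theorem, (2.4) holds for all estimands and errors if and only if $\kappa/n\to0$. No logarithm is needed.

3. The theorem does not extend to arbitrary series functions. With indicators of $\kappa$ equiprobable cells and $\kappa$ proportional to $n$, some cell is empty with probability tending to one, and part (a) fails.

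4. The constant $c_0$ given by the proof is small, and we do not determine its best value. Estimands that depend on the sample are not covered.

### 2.3. Discussion of the Assumptions

Assumption A is the conditional form of the error assumption of Andrews (1991). Assumption C imposes no continuity on $f$. Assumption D is an approximation condition of the traditional kind; the improvement here concerns the number of terms.

For a scalar estimand, $\ell_n=\sup u^2/(n\int u^2d\mu)$, where $u=\gamma_n'Z$ represents $\Gamma_n$ on $\mathcal V$. We compute this in Example I with square sums and $m_n\to\infty$.

First let $\Gamma(g)=D^\lambda g(x)$. Then $u$ is a derivative of the Dirichlet kernel, with $\sup|u|\asymp m_n^{|\lambda|+d}$ and $\int u^2d\mu\asymp m_n^{2|\lambda|+d}$. Hence $\ell_n\asymp\kappa/n$.

Next let $\Gamma(g)=\int g(x_a,x_b)w(x_b)\,d\mu(x_b)$. Here $x_a\in\mathbb R^{d_1}$ is fixed, $0\le d_1<d$, and $w$ is a nonzero square integrable function. The case $d_1=0$ gives weighted averages, including average derivatives with smooth periodic weights. The case $d_1>0$ gives partial means.

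Now $u$ is the product of a $d_1$-dimensional Dirichlet kernel and a Fourier partial sum of $w$. Write $w$ as a fixed trigonometric polynomial plus a remainder that is small in $L^2$. This shows that the partial sum is $o(m_n^{(d-d_1)/2})$ uniformly. Hence $\ell_n=o(\kappa/n)$, and (2.4) holds throughout the range of the theorem.

For the latter estimands, suppose $g$ is continuous and periodic, and its Fourier coefficients satisfy $\sum_j|g_j|^2\|j\|^d<\infty$. Take $g_n$ to be its partial sum. Parseval's identity and the Cauchy–Schwarz inequality give

$$E(g-g_n)^2(X_1)=o(m_n^{-d}),\qquad \Gamma(g-g_n)^2\le o(1)\sum_{j_a\in\mathbb Z^{d_1}}\max(m_n,\|j_a\|)^{-d}=o(m_n^{d_1-d}).$$

Since $\gamma_n'\gamma_n\asymp m_n^{d_1}$, Assumption D holds when $\kappa$ is proportional to $n$. In particular, weighted averages are then $\sqrt n$-consistent and asymptotically normal, with no smoothness condition on $w$ or $f$.

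## 3. GENERAL REGRESSOR DISTRIBUTIONS

Assumption C excludes polynomial series with uniform regressors. It also excludes the usual scaling for FFF series, in which the support lies strictly inside the period cube. This section covers both situations for interior weighted averages.

Rescale the regressors to lie in $[0,2\pi)^d$, and fix the $\ell^1$, $\ell^2$, or $\ell^\infty$ norm on $\mathbb Z^d$. The polynomial space $\mathcal V_m$ is spanned by the monomials $x^j$ with $j$ of norm at most $m$. The trigonometric space is spanned by $\cos(j'x)$ and $\sin(j'x)$ with $j$ of norm at most $m$. The FFF space adds all polynomials of total degree at most two to the trigonometric space. In each case $\kappa\asymp m^d$, and $Z$ may be any basis.

ASSUMPTION E: *(i) On some open set $O\subset(0,2\pi)^d$, the distribution of $X_i$ has a Lebesgue density $f$ that is bounded above and away from zero. (ii) $Eg(X_1)^2<\infty$ and $\Gamma(g)=\int wg\,dx$, where $w$ is nonzero in $L^2$ and vanishes outside a compact subset of $O$.*

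Put $\alpha=w/f$ on $O$ and $\alpha=0$ elsewhere. For the estimator of degree $m$, define

$$\Delta_{nm}=\sup_t\big|P\big(A_n(\Gamma(\hat g)-E_X\Gamma(\hat g))\le t\big)-\Phi(t)\big|.$$

THEOREM 2: *Let Assumptions A and E hold. There is a constant $c_1>0$ such that the following hold, with $M_n=\lfloor(c_1n)^{1/d}\rfloor$.*

*(a) For all three families, $\mathbf Z$ has full column rank for every $m\le M_n$ with probability tending to one, and $\max_{m\le M_n}V_n=O_p(1/n)$.*

*(b) For all three families, if $m_n\to\infty$ and $m_n^d/n\to0$, then $\Delta_{nm_n}\to0$ and*

$$\sqrt n\big(\Gamma(\hat g)-E_X\Gamma(\hat g)\big)=n^{-1/2}\sum_i\alpha(X_i)U_i+o_p(1).$$

*(c) For the polynomial and trigonometric families, $\sup_n\#\{m\le M_n:\Delta_{nm}>\varepsilon\}<\infty$ for every $\varepsilon>0$.*

*(d) For all three families, if $m_n\to\infty$, $m_n\le M_n$, and $n\inf_{h\in\mathcal V_{m_n}}E(g-h)^2(X_1)\to0$, then $A_n(E_X\Gamma(\hat g)-\Gamma(g))\xrightarrow{p}0$.*

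COMMENTS: 1. Apart from boundedness, nothing is assumed about the regressors outside $O$.

2. If $g$ is Hölder of order $s$ on the cube, its polynomial approximation error is $O(m^{-s})$. Parts (b) and (d) can then be combined whenever $s>d/2$. Under $\kappa^2\log\kappa/n\to0$, the same calculation requires $s>d$.

3. We do not know whether the exceptional degrees allowed in part (c) occur for large $n$. Under Assumption C, Theorem 1 rules them out.

## 4. COVARIANCE MATRIX ESTIMATION

When $\kappa$ is proportional to $n$, squared LS residuals are biased for the error variances; see Cattaneo, Jansson, and Newey (2018). For homoskedastic errors the degrees of freedom correction is enough. For heteroskedastic errors we take residuals from an auxiliary estimator $\tilde g$. Define

$$\hat V_{1n}=\frac{\sum_i(Y_i-\hat g(X_i))^2}{n-\kappa}\sum_ia_ia_i',\qquad \hat V_{2n}=\sum_ia_ia_i'\,(Y_i-\tilde g(X_i))^2.$$

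THEOREM 3: *Let the conditions of Theorem 1(c), or those of Theorem 2(b) and (d), hold.*

*(a) If $\sigma_i^2=\sigma^2$ for all $i$, then $A_n\hat V_{1n}A_n\xrightarrow{p}I_v$.*

*(b) If $\max_{i\le n}|\tilde g(X_i)-g(X_i)|\xrightarrow{p}0$, then $A_n\hat V_{2n}A_n\xrightarrow{p}I_v$.*

COMMENT: In each case the Wald statistic is asymptotically $\chi^2_v$. Under Assumption C with $g$ uniformly continuous, $\tilde g$ can be a regressogram whose number of cells grows slowly enough.

## APPENDIX

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. We write $P_n$ for the empirical distribution of the regressors and $\|h\|_n^2=P_nh^2$.

For Theorem 1 we work on the torus $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$. Integrals over $\mathbb T$ are taken with respect to the uniform distribution, and $|x|$ is the sup-norm distance from $x$ to zero.

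In Example II, replace each coordinate $X_{ir}$ by $\pm\arccos X_{ir}$, with independent random signs. The new regressors have a density between $\underline f$ and $\bar f$ on $\mathbb T$. The set of exponents is closed downward, so the monomials span the same space as the products $\prod_r\cos(j_r\theta_r)$.

Let $\Sigma$ be the trivial group in Example I and the group of coordinate sign changes in Example II. In both cases $\mathcal V$ consists of the real $\Sigma$-invariant trigonometric polynomials with frequencies in $\Lambda_n$. Let $S$ be the Fourier projection onto $\Lambda_n$. It maps real $\Sigma$-invariant functions into $\mathcal V$.

Theorem 1 rests on the following lemma.

LEMMA A-1: *Under Assumption C, there is $c_0>0$ such that the following hold when $m_n^d\le c_0n$.*

*(a) With probability tending to one, $\|\cdot\|_n$ is a norm on $\mathcal V$. For non-random $u=u_n\in\mathcal V$ with $\int u^2=1$, define $\hat\alpha\in\mathcal V$ on this event by*

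$$P_n(\hat\alpha h)=\int uh\qquad\text{for all }h\in\mathcal V.\tag{A.1}$$

*Then $\|\hat\alpha\|_n=O_p(1)$.*

*(b) $\max_i\hat\alpha(X_i)^2/n\xrightarrow{p}0$ if and only if $\|u\|_\infty^2/n\to0$.*

PROOF OF THEOREM 1: The vector $u=(\gamma_n'\gamma_n)^{-1/2}\gamma_n'Z$ has orthonormal components, and $\ell_n=\sup_x\|u(x)\|^2/n$. Define $\hat\alpha$ componentwise by (A.1). Then $(\gamma_n'\gamma_n)^{-1/2}a_i=\hat\alpha(X_i)/n$.

The matrix in part (a) therefore lies between two positive multiples of $P_n\hat\alpha\hat\alpha'$. The latter is $O_p(1)$ by Lemma A-1(a). For any unit vector $b$,

$$1=P_n(b'\hat\alpha\cdot b'u)\le\|b'\hat\alpha\|_n\,(P_n\|u\|^2)^{1/2},$$

and $P_n\|u\|^2=O_p(1)$. This proves (a).

Put $b_i=A_na_i$. On the full rank event, $\sum_i\sigma_i^2b_ib_i'=I_v$. By part (a) and Lemma A-1(b),

$$\max_i\|b_i\|\xrightarrow{p}0\quad\Longleftrightarrow\quad\ell_n\to0.\tag{A.2}$$

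The left side is the classical condition of Eicker (1963). The statistic in (2.4) is $\xi_n=\sum_ib_iU_i$. Its conditional Lindeberg sum at level $\varepsilon$ is at most $v\underline\sigma^{-2}\tau(\varepsilon/\max_i\|b_i\|)$. If $\ell_n\to0$, the conditional law of $\xi_n$ thus converges to $N(0,I_v)$ in probability, and (2.4) follows.

For symmetric signs, $E\|\xi_n\|^6\le C$. On the event that $V_n$ is nonsingular,

$$E_X\|\xi_n\|^4=v^2+2v-2\sum_i\|b_i\|^4.$$

If (2.4) holds, then $E\|\xi_n\|^4\to v^2+2v$. Hence $\max_i\|b_i\|\xrightarrow{p}0$, and $\ell_n\to0$ by (A.2). This proves (b).

For (c), let $r=g-g_n$. On the full rank event,

$$A_n\big(E_X\Gamma_n(\hat g)-\Gamma_n(g)\big)=\sum_ib_ir(X_i)-A_n\Gamma_n(r).\tag{A.3}$$

The first term has squared norm at most $\underline\sigma^{-2}\sum_ir(X_i)^2=o_p(1)$. The second is $o_p(1)$ by part (a) and Assumption D. This gives the normal limit.

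If $\gamma_n'\gamma_n/n\to0$, then $V_n\xrightarrow{p}0$, and consistency follows. Conversely, let $e_n$ be a leading unit eigenvector of $\gamma_n'\gamma_n$. By the conditional limit above, $e_n'(\Gamma_n(\hat g)-\Gamma_n(g))/(e_n'V_ne_n)^{1/2}$ converges to $N(0,1)$. Consistency forces $e_n'V_ne_n\xrightarrow{p}0$, and part (a) gives $\gamma_n'\gamma_n/n\to0$. ∎

To prove Lemma A-1, put $m=\lfloor(c_0n)^{1/d}\rfloor$, so that $m_n\le m$. We take $c_0\le3^{-d}/2$, which ensures $\kappa\le n/2$ for $n$ large.

A trigonometric polynomial $F$ has degree $L$ if its frequencies lie in $[-L,L]^d$. It then satisfies Bernstein's inequality $\|\partial_rF\|_\infty\le L\|F\|_\infty$, and also $\|F\|_\infty^2\le(2L+1)^d\int F^2$.

For real $L\ge1$, let $N=\lceil L/(d+1)\rceil$ and

$$k_L(x)=\prod_{r=1}^d\left[\frac{\sin(Nx_r/2)}{N\sin(x_r/2)}\right]^{2d+2}.$$

This function has degree $L$, and $0\le k_L\le k_L(0)=1$. It satisfies $k_L(x)\le C(1+L|x|)^{-2d-2}$. Its Fourier coefficients are nonnegative, sum to one, and are at most $CL^{-d}$.

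Let $D(x)=\sum_{j\in\Lambda_n}e^{ij'x}$. Each line parallel to an axis meets $\Lambda_n$ in an interval. By Parseval's identity, the integral of $D^2$ over all coordinates but the $r$th is therefore at most $Cm^{d-1}\min(m,1/|x_r|)^2$. Hence

$$\int(1+m|x|)^{1/2}D(x)^2\le Cm^d.\tag{A.4}$$

The same bound holds for the Dirichlet kernel $D^+$ of the cube $[-2m,2m]^d$.

Let $\mathcal G\subset\mathbb T$ be the grid through zero with spacing $\pi/(2m)$. Partition $\mathbb T$ into cells, one within distance $1/m$ of each $z\in\mathcal G$. Put $\phi_z(x)=(1+m|x-z|)^{-d-1}$, so that $\sum_z\phi_z\le C$. Finally, let $\beta=16d+24$ and $q_0=8\beta(3d+1)$.

LEMMA A-2: *Let the $X_i$ be iid on $\mathbb T$ with density between $\underline f$ and $\bar f$. If $c_0$ is small enough, then on an extended probability space there are random variables $\omega_z\ge1$, $z\in\mathcal G$, with the following properties.*

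*(a) $E\omega_z^{q_0}\le C$.*

*(b) For $t\ge2$, the variables $\omega_z1(\omega_z\le t)$ are independent as $z$ ranges over any set of points at mutual distances greater than $(\log t)/m$.*

*(c) Let $W=\sum_z\omega_z\phi_z$. With probability tending to one, every real trigonometric polynomial $h$ of degree $2m$ satisfies*

$$c\int h^2/W\le\|h\|_n^2\le C\int h^2W.\tag{A.5}$$

By (a) and Minkowski's inequality, $\sup_xEW(x)^2\le C$.

For $y\in\mathcal G$ and $R=2^K$ with $2\le R\le\sqrt m$, put $L_s=m/(2^sR)$ and

$$\chi_{y,R}=\frac1K\sum_{s=1}^Kk_{L_s}(\cdot-y),\qquad T_{y,R}=(I-S)\chi_{y,R}S.$$

Here functions act by multiplication, and operator norms are taken on $L^2(\mathbb T)$. Note that

$$\chi_{y,R}(x)\le C(1+m|x-y|/R^2)^{-2d-2}.\tag{A.6}$$

LEMMA A-3: *There are constants $C_1$ and $C$, not depending on $n$, $\Lambda_n$, $y$, or $R$, such that*

$$P\big(\|W^{1/2}T_{y,R}W^{1/2}\|>C_1/\log R\big)\le CR^{-2d-1}.$$

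PROOF OF LEMMA A-1: Work on the event where (A.5) holds. There $\|\cdot\|_n$ is a norm on $\mathcal V$, and

$$\|\hat\alpha\|_n^2=\int u\hat\alpha\le C\Big(\int u^2W\Big)^{1/2}\|\hat\alpha\|_n.$$

Since $E\int u^2W\le C$, part (a) follows.

Suppose next that $\|u\|_\infty^2/n\to0$. Call $(y,R)$ *regular* if $\|W^{1/2}T_{\sigma y,R}W^{1/2}\|\le C_1/\log R$ for all $\sigma\in\Sigma$. Fix a power of two $R_0\ge2d$. Let $R_y$ be the least power of two in $[R_0,\sqrt m]$ for which $(y,R_y)$ is regular. By Lemma A-3 at the largest such power, all the $R_y$ exist except with probability $Cm^dm^{-d-1/2}\to0$.

Put $\chi^*_{y,R}=\sum_{\sigma\in\Sigma}\chi_{\sigma y,R}$, which is $\Sigma$-invariant. Let $X_i$ lie in the cell of $y$. Write $\chi=\chi^*_{y,R_y}$ and $T=(I-S)\chi S$. Bernstein's inequality gives $\chi(X_i)\ge1/2$. We have $\chi\hat\alpha=S(\chi\hat\alpha)+T\hat\alpha$ with $S(\chi\hat\alpha)\in\mathcal V$. By (A.1),

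$$\frac{\hat\alpha(X_i)^2}{2n}\le P_n(\chi\hat\alpha^2)=\int u\chi\hat\alpha+P_n(\hat\alpha\,T\hat\alpha).$$

The function $T\hat\alpha$ has degree $2m$. Both halves of (A.5), together with regularity, give

$$\|T\hat\alpha\|_n\le C\|W^{1/2}TW^{1/2}\|\Big(\int\hat\alpha^2/W\Big)^{1/2}\le\frac{C\|\hat\alpha\|_n}{\log R_0}.$$

Apply the Cauchy–Schwarz inequality twice to $\int u\chi\hat\alpha$, using (A.5) and $\chi\le2^d$. This yields

$$\frac{\hat\alpha(X_i)^2}{n}\le C\Big(\int u^2\chi\Big)^{1/4}\Big(\int u^2W^2\Big)^{1/4}\|\hat\alpha\|_n+\frac{C\|\hat\alpha\|_n^2}{\log R_0}.\tag{A.7}$$

If $R_y=R_0$, then (A.6) gives $\int u^2\chi\le C\|u\|_\infty^2R_0^{2d}/m^d\to0$. If $R_y>R_0$, then $\int u^2\chi\le\Xi$, where

$$\Xi=\sum_{R>R_0}\sum_{y\in\mathcal G}1\{(y,R/2)\text{ is not regular}\}\int u^2\chi^*_{y,R}$$

and $R$ runs over powers of two up to $\sqrt m$. By (A.6), $\sum_y\chi^*_{y,R}\le CR^{2d}$. Lemma A-3 then gives $E\Xi\le C/R_0$.

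Neither bound depends on $i$. The variables $\int u^2W^2$ and $\|\hat\alpha\|_n$ are $O_p(1)$ and do not depend on $R_0$. Letting $n\to\infty$ and then $R_0\to\infty$ in (A.7) proves $\max_i\hat\alpha(X_i)^2/n\xrightarrow{p}0$.

For the converse, let $x_0$ maximize $|u|$. Let $D_0\in\mathcal V$ be the average of $D(\cdot-\sigma x_0)$ over $\sigma\in\Sigma$. Then $u(x_0)=\int uD_0=P_n(\hat\alpha D_0)$. Split each summand of $D_0$ into its parts within and beyond distance $R/m$ of $\sigma x_0$. From $|D|\le Cm^d$ and (A.4),

$$\frac{\|u\|_\infty}{\sqrt n}\le\frac{\max_i|\hat\alpha(X_i)|}{\sqrt n}\,\zeta_1+\|\hat\alpha\|_n\,\zeta_2,$$

where $\zeta_1,\zeta_2\ge0$, $E\zeta_1\le CR^d$, and $E\zeta_2^2\le CR^{-1/2}$. Let $n\to\infty$ and then $R\to\infty$. ∎

PROOF OF LEMMA A-2: We use three published results.

1. If $Q\subset\mathbb R^d$ is a cube, $B\subset Q$ has positive volume, and $p$ is a polynomial of total degree at most $k$, then $\sup_Q|p|\le(4d\operatorname{vol}Q/\operatorname{vol}B)^k\sup_B|p|$ (Brudnyi and Ganzburg (1973)).
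2. The nonnegativity sets of a $V$-dimensional space of functions have VC dimension at most $V$ (Dudley (1978)).
3. For such a class and $N\ge\max(V,32)$ iid points, some empirical frequency differs from its probability by more than $1/4$ with probability at most $4(2eN/V)^Ve^{-N/128}$ (Vapnik and Chervonenkis (1971), with Sauer's bound on the growth function).

Realize $X_i$ as the mark of the $i$th arrival of a rate one Poisson process with iid marks. Let $b=8d\bar f/\underline f$. Let $J\ge3edb$ be an integer, to be fixed below independently of $c_0$.

For an integer $1\le\rho<m$, let $Q=Q(z,\rho)=\{x:|x-z|\le\rho/m\}$ and $\nu=nP(X_1\in Q)$. Call $Q$ *good* if both of the following hold:

- At most $4\nu$ arrivals before time $2n$ have marks in $Q$.
- For each real polynomial $p$ of total degree at most $J\rho$, at least $\nu/16$ arrivals before time $n/2$ have marks in $\{x\in Q:|p(x)|\ge b^{-J\rho}\sup_Q|p|\}$.

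By the first result, each of these sets has conditional probability at least $1/2$ given $Q$. By the second, their VC dimension is at most $(3J\rho)^d$. Also $\nu\ge\underline f\rho^d/(\pi^dc_0)$.

Except with probability $2e^{-\nu/16}$, the first requirement holds and at least $\nu/4$ marks fall in $Q$ before time $n/2$. Condition on the number of these marks and apply the third result. It follows that, for any prescribed $M$, a sufficiently small $c_0$ gives

$$P\big(Q(z,\rho)\text{ is not good}\big)\le e^{-M\rho}\qquad\text{for all }z\text{ and }\rho.$$

Take $M=2Jq_0\log b+1$. Let $\rho_z$ be the least $\rho$ for which $Q(z,\rho)$ is good, with $\rho_z=m$ if there is none. Put $\omega_z=b^{2J\rho_z}$. The tail bound gives (a). The variable $\omega_z1(\omega_z\le t)$ depends only on arrivals with marks within $(\log t)/(2m)$ of $z$. This gives (b).

With probability tending to one, the $n$th arrival time lies in $[n/2,2n]$ and every $\rho_z<m$. We prove (A.5) on this event.

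Let $F$ have degree $3m$, let $Q=Q(z,\rho_z)$, and put $k=J\rho_z$. Let $p$ be the Taylor polynomial of $F$ at $z$ of total degree $k$. By Bernstein's inequality,

$$\sup_Q|F-p|\le\frac{(3d\rho_z)^{k+1}}{(k+1)!}\|F\|_\infty\le(3ed/J)^{k+1}\|F\|_\infty.$$

Take the root mean square over the sample points supplied by the goodness of $Q$. This gives

$$\sup_Q|F|\le b^k(16n/\nu)^{1/2}\|F\|_n+2b^k\sup_Q|F-p|\le C(\omega_zm^d)^{1/2}\|F\|_n+\frac{6edb}{J}\|F\|_\infty.$$

Apply this to $F=h\,k_m(\cdot-x)$, with $x$ in the cell of $z$:

$$h(x)^2\le C\omega_zm^dP_n\big[h^2k_m(\cdot-x)^2\big]+CJ^{-2}m^d\int h^2k_m(\cdot-x)^2.$$

We have $W(x)\ge2^{-d-1}\omega_z$. For all $x'$ we also have $1/W(x)\le(1+m|x-x'|)^{d+1}/W(x')$. Divide the last display by $W(x)$ and integrate over $x$. The decay of $k_m$ gives

$$\int h^2/W\le C\|h\|_n^2+C'J^{-2}\int h^2/W,$$

where $C'$ depends only on $d$ and $b$. Fix $J$ so that $C'J^{-2}\le1/2$. This proves the left inequality in (A.5).

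For the right inequality, the cell of $z$ contains at most $Cn\rho_z^d/m^d\le Cn\omega_z/m^d$ sample points. At each point $x$ of that cell,

$$h(x)^2\le Cm^d\int h^2k_m(\cdot-x)^2\le Cm^d\int h^2\phi_z.$$

Summing over the cells completes the proof. ∎

PROOF OF LEMMA A-3: Write $T=T_{y,R}$ and $\chi=\chi_{y,R}$.

*Step 1: the unweighted norm.* Let $\partial_L$ be the set of $j\in\mathbb Z^d$ for which $j+[-L,L]^d$ meets both $\Lambda_n$ and $\mathbb Z^d\setminus\Lambda_n$. Such points lie within distance $L$ of the boundary of the convex set that defines $\Lambda_n$.

Let $1\le L'\le L$. For a convex subset of a cube of side $CL$, the $2L'$-neighborhood of the boundary has volume at most $CL'L^{d-1}$. Hence every cube of side $2L$ contains at most $CL'L^{d-1}$ points of $\partial_{L'}$.

For $0\le s\le K$, let $S_s$ be the Fourier projection onto $\partial_{L_s}$. For $s\ge1$, put $T_s=(I-S)k_{L_s}(\cdot-y)S$. Then $\|T_s\|\le1$ and $T_s=S_sT_sS_s$.

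For $t>s$, the Fourier matrix of $k_{L_s}(\cdot-y)S_t$ has absolute column sums at most one. Its absolute row sums are at most $CL_s^{-d}L_tL_s^{d-1}=C2^{s-t}$. Its norm is therefore at most $C2^{(s-t)/2}$, and the same bound follows for $\|T_sT_t^*\|$ and $\|T_s^*T_t\|$.

The Cotlar–Stein lemma (Stein (1993, Ch. VII)) states that $\|\sum_sT_s\|\le\sum_ja(j)$ whenever $\|T_sT_t^*\|$ and $\|T_s^*T_t\|$ are at most $a(s-t)^2$ for all $s$ and $t$. We obtain

$$\|T\|\le C/\log R,\qquad T=S_0TS_0,\qquad\operatorname{rank}S_0\le Cm^d/R.\tag{A.8}$$

*Step 2: the distant part of the weight.* By Lemma A-2(a) and Markov's inequality, the event

$$\omega_z\le(R+m|z-y|)^{1/(8\beta)}\quad\text{for all }z\in\mathcal G\tag{A.9}$$

fails with probability at most $C\sum_z(R+m|z-y|)^{-3d-1}\le CR^{-2d-1}$.

Let $B=\{z\in\mathcal G:m|z-y|\le R^\beta\}$. Put $W_1=\sum_{z\in B}\omega_z\phi_z$, $W_2=W-W_1$, and $\psi(x)=(1+m|x-y|)^{1/2}$. Under (A.9), we have $\omega_z\le2R^{1/8}$ on $B$ and $\omega_z\le2R^{-\beta/4}\psi(z)$ off $B$. Since $\sum_z\psi(z)\phi_z\le C\psi$, it follows that

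$$W_1\le CR\,\psi,\qquad W_2\le CR^{-\beta/4}\psi.$$

The operator $T$ is the integral over $x$ of $\chi(x)$ times the rank one operator $(D^+-D)(\cdot-x)\otimes D(\cdot-x)$. By (A.4), each of these two factors has squared $L^2(\psi)$ norm at most $Cm^d\psi(x)$. Using (A.6),

$$\|\psi^{1/2}T\psi^{1/2}\|\le Cm^d\int\chi\psi\le CR^{2d+1}.$$

Now use $W^{1/2}\le W_1^{1/2}+W_2^{1/2}$ on both sides of $T$. The three terms that contain $W_2$ contribute at most $CR^{1/2-\beta/8+2d+1}\le C/R$. By (A.8), on the event (A.9),

$$\|W^{1/2}TW^{1/2}\|\le\frac{C}{\log R}\|S_0W_1S_0\|+\frac CR.\tag{A.10}$$

*Step 3: the nearby part of the weight.* The operators $H_z=S_0\phi_zS_0$ are positive semidefinite and of finite rank. They satisfy $\sum_zH_z\le CI$ and

$$\operatorname{tr}H_z=\operatorname{rank}S_0\int\phi_z\le C/R.$$

Hence $\sum_zH_z^2\le(C/R)I$ and $\operatorname{tr}\sum_{z\in B}H_z^2\le CR^{\beta d-2}$.

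Put $\tilde\omega_z=\omega_z1(\omega_z\le2R^{1/8})$. Under (A.9), $S_0W_1S_0=\sum_{z\in B}\tilde\omega_zH_z$. The expectation of this sum has norm at most $C$.

By Lemma A-2(b) and greedy coloring, $B$ splits into at most $C(\log R)^d$ classes, within each of which the $\tilde\omega_z$ are independent. For Hermitian matrices $Y_z$, independent symmetric signs $\epsilon_z$, and even $q$, the matrix Khinchin inequality (Buchholz (2001)) gives

$$E\operatorname{tr}\Big(\sum_z\epsilon_zY_z\Big)^q\le q^{q/2}\operatorname{tr}\Big(\sum_zY_z^2\Big)^{q/2}.$$

After symmetrization, the sum over one class therefore satisfies

$$E\Big\|\sum_z(\tilde\omega_z-E\tilde\omega_z)H_z\Big\|^q\le C_qR^{q/8}\operatorname{tr}\Big(\sum_{z\in B}H_z^2\Big)^{q/2}\le C_qR^{\beta d-3q/8}.$$

Adding the classes multiplies this bound by at most $C_q(\log R)^{dq}$. Choose an even $q$ with $3q/8\ge\beta d+2d+2$. By Markov's inequality, the centered sum over $B$ has norm at most one, except with probability $CR^{-2d-1}$. Substitution in (A.10) proves the lemma. ∎

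We turn to Theorem 2. Fix a compact set $\mathcal K\subset O$ that contains a cube and the support of $w$.

LEMMA A-4: *Let the $X_i$ be iid and satisfy Assumption E(i). There are $c_1>0$ and random functions $W^*>0$ on $\mathcal K$ with $\sup_{\mathcal K}EW^{*2}\le C$ such that, with probability tending to one,*

$$\int_{\mathcal K}h^2/W^*\,dx\le C\|h\|_n^2\qquad\text{for all }h\in\mathcal V_{M_n}.\tag{A.11}$$

*The function $W^*$ depends only on $\mathbf X$ and on auxiliary variables independent of the data.*

PROOF OF THEOREM 2: Under (A.11), a function in $\mathcal V_{M_n}$ that vanishes on the sample vanishes on a cube, and hence everywhere. This gives full rank.

Define $\hat\alpha_m\in\mathcal V_m$ by $P_n(\hat\alpha_mh)=\int wh\,dx$ for all $h\in\mathcal V_m$, and put $s_m=\|\hat\alpha_m\|_n^2$. Then $a_i=\hat\alpha_m(X_i)/n$, and $nV_n$ lies between positive multiples of $s_m$. As in Lemma A-1(a), $s_m\le C\int w^2W^*dx$. This proves (a).

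For $m'\le m$, the function $\hat\alpha_{m'}$ is the empirical projection of $\hat\alpha_m$ onto $\mathcal V_{m'}$. Thus $\|\hat\alpha_m-\hat\alpha_{m'}\|_n^2=s_m-s_{m'}$. Choose $m_0$ and $h_0\in\mathcal V_{m_0}$ with $\int wh_0\ne0$. With probability tending to one,

$$s_m\ge\Big(\int wh_0\Big)^2\Big/\|h_0\|_n^2\ge c\qquad\text{for }m_0\le m\le M_n.\tag{A.12}$$

Hence $A_n=O_p(\sqrt n)$ in part (d). That part follows from (A.3) and $\Gamma(r)^2\le E\alpha^2(X_1)\,Er^2(X_1)$.

Let $\pi_m=\max_i\hat\alpha_m(X_i)^2/(ns_m)$. By the Lindeberg argument in the proof of Theorem 1, the conditional Kolmogorov distance from normality is bounded by a non-random function of $\pi_m$ that tends to zero with $\pi_m$. It remains to control $\pi_m$.

For (b), write $m=m_n$ and fix $\varepsilon\in(0,1)$. Apply Lemma A-4 to the first $\lceil\varepsilon n\rceil$ observations, noting that $m\le M_{\lceil\varepsilon n\rceil}$ for $n$ large. This gives (A.11) on $\mathcal V_m$ with constant $C/\varepsilon$. The new $W^*$ is independent of the empirical distribution $P'$ of the other observations.

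Let $B_t=\{x\in\mathcal K:W^*(x)\le t,\ |\alpha(x)|\le t\}$, and let $P$ denote the law of $X_1$. For $h\in\mathcal V_m$ with $\|h\|_n=1$,

$$\int wh=\int_{\mathcal K\setminus B_t}wh+(P-P')(\alpha1_{B_t}h)+P'(\alpha1_{B_t}h).$$

We bound the three terms uniformly in $h$.

- The square of the first is at most $(C/\varepsilon)\int_{\mathcal K\setminus B_t}w^2W^*$. The expectation of this bound tends to zero as $t\to\infty$, uniformly in $n$.
- The functions $1_{B_t}h$ have squared $L^2(P)$ norm at most $Ct/\varepsilon$. They lie in a space of dimension at most $\kappa$ that is independent of $P'$. Expansion in an orthonormal basis of that space shows that the second term is $O_p(\sqrt{\kappa/n})$ for fixed $t$ and $\varepsilon$.
- The third is at most $(P\alpha^2/(1-\varepsilon))^{1/2}+o_p(1)$.

The supremum of the left side is $s_m^{1/2}$. Since $t$ and $\varepsilon$ are arbitrary, $s_m\le P\alpha^2+o_p(1)$. For each fixed $h\in\bigcup_k\mathcal V_k$, it follows that

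$$\|\hat\alpha_m-h\|_n^2=s_m-2P(\alpha h)+\|h\|_n^2\le P(\alpha-h)^2+o_p(1).$$

Such $h$ are dense in $L^2(P)$, so $\|\hat\alpha_m-\alpha\|_n\xrightarrow{p}0$. A conditional variance calculation gives the expansion in (b). Since $\max_i\alpha(X_i)^2/n\xrightarrow{p}0$, we also obtain $\pi_m\xrightarrow{p}0$.

For (c), let $L$ be a positive integer and $y\in[0,2\pi)^d$. In the trigonometric case put $\chi_y=k_L(\cdot-y)$. In the polynomial case put $\chi_y(x)=(1-\|x-y\|^2/(4\pi^2d))^L$. Then $0\le\chi_y\le\chi_y(y)=1$ on the cube, and $\chi_y\mathcal V_{m-L'}\subset\mathcal V_m$ for $L'=2dL$. Since $w^2$ is integrable, $\delta_L=\sup_y\int w^2\chi_y\to0$ as $L\to\infty$.

Let $G_n$ be the event on which (A.11) and (A.12) hold. On $G_n$, for $y=X_i$ and $\max(m_0,L')\le m\le M_n$,

$$\frac{\hat\alpha_m(X_i)^2}{n}\le P_n(\chi_y\hat\alpha_m^2)=\int w\chi_y\hat\alpha_{m-L'}+P_n\big[\chi_y\hat\alpha_m(\hat\alpha_m-\hat\alpha_{m-L'})\big].$$

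Bounding the first term as in (A.7), we find

$$\pi_m\le C\delta_L^{1/4}\Big(\int w^2W^{*2}\Big)^{1/4}+C(s_m-s_{m-L'})^{1/2}.$$

The nonnegative numbers $E1_{G_n}(s_m-s_{m-L'})$ sum over $m$ to at most $L'E1_{G_n}s_{M_n}\le CL'$. So, apart from at most $m_0+L'+CL'/\delta_L$ degrees, $E1_{G_n}\pi_m\le C\delta_L^{1/4}$, where $C$ does not depend on $L$. Given $\varepsilon$, fix $L$ large enough. Then $\Delta_{nm}\le\varepsilon$ at all remaining degrees for $n$ large. This proves (c). ∎

PROOF OF LEMMA A-4: Write $M=M_n$ and $\|h\|_{\mathcal K}^2=\int_{\mathcal K}h^2dx$. Each $h\in\mathcal V_M$ is a linear combination of products of univariate functions. These are taken either from $\{x^j:0\le j\le M\}$ or from $\{x,\,x^2,\,e^{ijx}:|j|\le M\}$.

We first show that the absolute coefficients sum to at most $e^{CM}\|h\|_{\mathcal K}$. The Gram matrix on a cube is a Kronecker product. It therefore suffices to treat one variable, on an interval $I$ of length less than $\pi$.

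Let $h$ be a polynomial of degree $N\ge1$ in $\zeta=x$ or in $\zeta=e^{ix}$. Divide $I$ into $2N+2$ equal pieces. In every second piece, choose a point at which $|h|\le C\sqrt N\|h\|_{L^2(I)}$. The resulting nodes satisfy $|\zeta_s-\zeta_t|\ge c|s-t|/N$. In Lagrange's interpolation formula, the denominators are at least $(c/N)^Ns!(N-s)!\ge e^{-CN}$ in modulus. The numerators have absolute coefficient sums at most $(1+2\pi)^N$. This settles the polynomial and trigonometric cases.

For the FFF case, take the third difference of $h$ with step $|I|/(6M)$ on the left half of $I$. This removes $1$, $x$, and $x^2$. It multiplies every other coefficient by a factor of modulus at least $cM^{-3}$. The trigonometric case then bounds those coefficients, and the bound for the remaining quadratic follows by subtraction.

Now substitute $x_r=\pi(1-\cos\theta_r)$ and put $H(\theta)=h(x(\theta))$. This function is entire and periodic. By the coefficient bound, $|H|\le e^{CM}\|h\|_{\mathcal K}$ when $\max_r|\operatorname{Im}\theta_r|\le1$. Its $j$th Fourier coefficient is thus at most $e^{CM-\max_r|j_r|}\|h\|_{\mathcal K}$ in modulus. For a large fixed integer $J$, its partial sum $H_J$ of degree $JM$ satisfies

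$$\|H-H_J\|_\infty\le\delta:=e^{-M}\|h\|_{\mathcal K}.$$

Let $\mathcal K'\subset(0,\pi)^d$ correspond to $\mathcal K$. Let $O'$ be an open neighborhood of $\mathcal K'$ whose closure corresponds to a compact subset of $O$. Convolve the indicator of an intermediate neighborhood with the probability density proportional to $\prod_r\cos^{2JM}(\theta_r/2)$. The result $\eta$ has degree $JM$, and $0\le\eta\le1$. For $M$ large, $\eta\ge1/2$ on $\mathcal K'$ and $\eta\le e^{-cJM}$ off $O'$, with $c$ independent of $J$.

After increasing $J$ if necessary, $F=\eta H_J$ satisfies

$$|H|\le2|F|+\delta\ \text{ on }\mathcal K',\qquad|F|\le|H|1_{O'}+2\delta\ \text{ on }\mathbb T.\tag{A.13}$$

Let $\Theta_i\in[0,\pi)^d$ correspond to $X_i$. Put $\tilde\Theta_i=\Theta_i$ if $\Theta_i\in O'$ and an independent fair coin shows heads. Otherwise draw $\tilde\Theta_i$ uniformly from $\mathbb T\setminus O'$. The $\tilde\Theta_i$ are iid with density bounded above and away from zero, so Lemma A-2 applies to them.

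Take $c_1=c_0/J^d$, so that $F$ has a degree allowed in that lemma. By (A.5), (A.13), and $W\ge c$,

$$\int_{\mathcal K'}H^2/W\le\frac Cn\sum_iF(\tilde\Theta_i)^2+C\delta^2\le C\|h\|_n^2+C\delta^2.$$

Finally, $\delta^2\le Ce^{-2M}\|W\|_\infty\int_{\mathcal K'}H^2/W$, and $\|W\|_\infty\le C\max_z\omega_z=O_p(\sqrt n)$. With probability tending to one, the term $C\delta^2$ can therefore be absorbed in the left side. Put $W^*(x(\theta))=W(\theta)$ for $\theta\in\mathcal K'$ and change variables. ∎

PROOF OF THEOREM 3: In both settings, $\max_i\|b_i\|\xrightarrow{p}0$ and $\kappa\le n/2$ for $n$ large. Let $t_i$ be $\mathbf X$-measurable weights with $\sum_i|t_i|\le C$ and $\max_i|t_i|\xrightarrow{p}0$. Truncation and Assumption A(iii) give

$$\sum_it_i(U_i^2-\sigma_i^2)\xrightarrow{p}0.\tag{A.14}$$

For (a), let $\Pi=\mathbf Z(\mathbf Z'\mathbf Z)^+\mathbf Z'$. The diagonal part of $U'(I-\Pi)U/(n-\kappa)$ converges to $\sigma^2$ by (A.14). The off-diagonal part has conditional mean zero and conditional variance at most $2\sigma^4\kappa/(n-\kappa)^2\to0$. The residual vector differs from $(I-\Pi)U$ by a vector of squared length at most $\sum_ir(X_i)^2=o_p(1)$, where $r$ is the approximation error. This proves (a).

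For (b), equation (A.14) gives $\sum_ib_ib_i'U_i^2\xrightarrow{p}I_v$. Put $\epsilon_n=\max_i|\tilde g(X_i)-g(X_i)|$. Replacing $U_i$ by $Y_i-\tilde g(X_i)$ changes this sum by at most $\sum_i\|b_i\|^2(2\epsilon_n|U_i|+\epsilon_n^2)=o_p(1)$. ∎

## REFERENCES

Andrews, D. W. K. (1991): "Asymptotic Normality of Series Estimators for Nonparametric and Semiparametric Regression Models," *Econometrica*, 59, 307–345.

Bass, R. F., and K. Gröchenig (2010): "Random Sampling of Bandlimited Functions," *Israel Journal of Mathematics*, 177, 1–28.

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015): "Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results," *Journal of Econometrics*, 186, 345–366.

Breuer, J., Y. Last, and B. Simon (2010): "The Nevai Condition," *Constructive Approximation*, 32, 221–254.

Brudnyi, Yu. A., and M. I. Ganzburg (1973): "On an Extremal Problem for Polynomials in n Variables," *Mathematics of the USSR–Izvestiya*, 7, 345–356.

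Buchholz, A. (2001): "Operator Khintchine Inequality in Non-commutative Probability," *Mathematische Annalen*, 319, 1–16.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018): "Inference in Linear Regression Models with Many Covariates and Heteroscedasticity," *Journal of the American Statistical Association*, 113, 1350–1361.

Chen, X., and T. M. Christensen (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics*, 188, 447–465.

Cohen, A., M. A. Davenport, and D. Leviatan (2013): "On the Stability and Accuracy of Least Squares Approximations," *Foundations of Computational Mathematics*, 13, 819–834.

Coifman, R. R., R. Rochberg, and G. Weiss (1976): "Factorization Theorems for Hardy Spaces in Several Variables," *Annals of Mathematics*, 103, 611–635.

Dudley, R. M. (1978): "Central Limit Theorems for Empirical Measures," *Annals of Probability*, 6, 899–929.

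Eicker, F. (1963): "Central Limit Theorems for Families of Sequences of Random Variables," *Annals of Mathematical Statistics*, 34, 439–446.

Gallant, A. R. (1981): "On the Bias in Flexible Functional Forms and an Essentially Unbiased Form: The Fourier Flexible Form," *Journal of Econometrics*, 15, 211–245.

Gloria, A., S. Neukamm, and F. Otto (2020): "A Regularity Theory for Random Elliptic Operators," *Milan Journal of Mathematics*, 88, 99–170.

Huang, J. Z. (2003): "Local Asymptotics for Polynomial Spline Regression," *Annals of Statistics*, 31, 1600–1635.

Huber, P. J. (1973): "Robust Regression: Asymptotics, Conjectures and Monte Carlo," *Annals of Statistics*, 1, 799–821.

Kovrijkine, O. (2001): "Some Results Related to the Logvinenko–Sereda Theorem," *Proceedings of the American Mathematical Society*, 129, 3037–3047.

Lei, L., P. J. Bickel, and N. El Karoui (2018): "Asymptotics for High Dimensional Regression M-Estimates: Fixed Design Results," *Probability Theory and Related Fields*, 172, 983–1079.

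Newey, W. K. (1997): "Convergence Rates and Asymptotic Normality for Series Estimators," *Journal of Econometrics*, 79, 147–168.

Rakhmanov, E. A. (2007): "Bounds for Polynomials with a Unit Discrete Norm," *Annals of Mathematics*, 165, 55–88.

Stein, E. M. (1993): *Harmonic Analysis*. Princeton: Princeton University Press.

Vapnik, V. N., and A. Ya. Chervonenkis (1971): "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, 16, 264–280.

Xu, Z., and X. Zhang (2024): "Stability of Least Squares Approximation under Random Sampling," arXiv:2407.10221.
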